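# The Expected Number of Modes of a Kernel Conditional Quantile Curve, for Kernels with Corners

Claude

*Autonomous unpublished manuscript*

The kernel estimator of a conditional quantile is a step function of the covariate. Xiang's estimator smooths it a second time, in the quantile level, and is continuous. We ask which of the two has fewer modes. For a class of nonnegative kernels with corners, including the triangular and Epanechnikov kernels, we find the exact asymptotics of both expected numbers. We assume a smooth joint density, a true quantile curve that is constant or has nondegenerate critical points, and bandwidths in stated polynomial ranges. The second smoothing multiplies the expected number of modes by a factor of order $(nh_n)^{1/3}$. In the nondegenerate case with $h_n=n^{-1/5}$, the number rises from order $n^{2/15}$ to order $n^{2/5}$.

## 1. INTRODUCTION

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ is a random sample from a bivariate density $f(y,x)$. Fix $0<p<1$, and write $\xi(x)$ for the $p$th quantile of $Y$ given $X=x$. A kernel $K$ and a bandwidth $h_n$ give the conditional empirical distribution function

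$$
\hat m_n(y\mid x)=\sum_{i=1}^n 1\{Y_i\le y\}K\Big(\frac{x-X_i}{h_n}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).
$$

Let $\hat m_n^{-1}(u\mid x)=\inf\{y:\hat m_n(y\mid x)\ge u\}$. The direct estimator of $\xi(x)$ is

$$
\hat\xi_n^0(x)=\hat m_n^{-1}(p\mid x);\tag{1.1}
$$

see Stone [16] and Bhattacharya and Gangopadhyay [1]. Following Parzen [13], Xiang [17] introduced a second kernel $w$ and a second bandwidth $a_n$, and proposed

$$
\hat\xi_n(x)=\frac1{a_n}\int\hat m_n^{-1}(u\mid x)\,w\Big(\frac{u-p}{a_n}\Big)du.\tag{1.2}
$$

He proved asymptotic normality and a law of the iterated logarithm, and stressed that his conditions admit kernels with corners, such as the triangular kernel. Neither $w$ nor $a_n$ appears in his limits. The visible effect of the second smoothing is that a staircase becomes a continuous curve. Since such curves are used to describe data, it is natural to ask whether this removes spurious modes.

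For linear estimators, mode counting has a long history. Silverman [15] based a test on it. Mammen, Marron, and Fisher [12] found the expected number of modes of a kernel density estimator, and Riedel [14] treated kernel regression. Mammen [11] and Hall, Minnotte, and Zhang [8] showed that the count is sensitive to the kernel. We know of no corresponding result for (1.1) or (1.2). Uniform Bahadur representations, such as that of Guerre and Sabbah [7], do not supply one, because a bound on the size of a remainder does not control its oscillations.

We show that, for the kernels and bandwidths specified below, the second smoothing increases the expected number of modes by a power of $n$. Where $\xi$ is flat, (1.2) has on average order $(nh_n)^{1/2}$ modes per bandwidth. This is the order of the number of sign changes of a random walk. The step function (1.1) has only order $(nh_n)^{1/6}$, with a constant that comes from an exit problem for integrated Brownian motion.

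The theorems are stated and discussed in Section 2 and proved in Section 3.

## 2. MAIN RESULTS

A *mode* of a function $F$ is a bounded connected component of a set $\{F\ge t\}$ on which $F=t$. Thus a flat peak counts once. Fix a compact interval $I$ of positive length. Let $M_n^0$ and $M_n$ be the numbers of modes of $\hat\xi_n^0$ and $\hat\xi_n$ whose left endpoints lie in $I$. Where the denominator of $\hat m_n$ vanishes, we set both estimators equal to $-\infty$.

Let $g$ be the density of $X$, and let $H(y,x)=\int_{-\infty}^yf(z,x)\,dz$. We assume that, on a neighborhood of $I$,

$$
\xi\text{ is continuous},\quad g>0,\quad g\in C^3,\quad\int|f(y,x)-f(y,x')|\,dy\le C|x-x'|,\tag{2.1}
$$

and that, on a neighborhood of the graph $\{(\xi(x),x):x\in I\}$,

$$
H\in C^3,\qquad f>0.\tag{2.2}
$$

Then $\xi$ is of class $C^3$. We assume that one of the following holds:

$$
\begin{aligned}
&\text{(a) }\xi\text{ is constant on }I;\\
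&\text{(b) the zeros of }\xi'\text{ in }I\text{ are interior points }x_1,\dots,x_l,\ l\ge1,\text{ and }\xi''(x_j)\ne0.
\end{aligned}\tag{2.3}
$$

The kernel $K$ is a continuous symmetric probability density that vanishes outside $(-1,1)$ and agrees on $[0,1]$ with a strictly decreasing polynomial. We require a corner:

$$
\kappa_b=K'(b+)-K'(b-),\quad b=-1,0,1,\quad\text{are not all zero}.\tag{2.4}
$$

For the bandwidth we assume that, for some $\varepsilon>0$ and all large $n$,

$$
nh_n\ge n^{\varepsilon},\qquad nh_n^7\le n^{-\varepsilon}.\tag{2.5}
$$

Let $\phi$ be the standard normal density and $\|K'\|^2=\int K'^2$. Put

$$
\nu_n(x)=nh_np(1-p)g(x),\qquad\theta_n(x)=\frac{nh_n^2f(\xi(x),x)\,\xi'(x)}{\|K'\|\,\nu_n(x)^{1/2}},
$$

$$
A=\frac{3^{4/3}\,\Gamma(5/6)}{2^{5/3}\,\Gamma(1/6)},\qquad C_0=A\Big(\sum_b\kappa_b^2\Big)^{2/3}\int K^{2/3},\qquad C_1=\sum_b|\kappa_b|.
$$

The symbol $\sim$ means that the ratio of the two sides tends to one.

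**Theorem 2.1.** *For $K$ as above, and under (2.1)–(2.5),*

$$
EM_n^0\sim\frac{C_0}{\|K'\|h_n}\int_I\nu_n(x)^{1/6}\phi(\theta_n(x))\,dx.
$$

For the estimator (1.2) we further assume that

$$
w\text{ is a symmetric, Lipschitz, piecewise polynomial probability density supported in }[-1,1],\tag{2.6}
$$

$$
a_n\le n^{-\varepsilon},\qquad nh_na_n\ge n^{\varepsilon},\qquad nh_n^3a_n^2\to0.\tag{2.7}
$$

**Theorem 2.2.** *For $K$ as above, and under (2.1)–(2.7),*

$$
EM_n\sim\frac{C_1}{\|K'\|h_n}\int_I\nu_n(x)^{1/2}\phi(\theta_n(x))\,dx.
$$

*In particular, $EM_n/EM_n^0$ is of exact order $(nh_n)^{1/3}$.*

*Remark 2.1.* In case (a), $\theta_n=0$ on $I$. In case (b), if $nh_n^3\to\infty$, a change of variable near each $x_j$ gives

$$
EM_n^0\sim\frac{C_0}{(nh_n^7)^{1/3}}\sum_{j=1}^l\frac{\{p(1-p)g(x_j)\}^{2/3}}{f(\xi(x_j),x_j)|\xi''(x_j)|},\qquad
EM_n\sim\frac{C_1}{h_n^2}\sum_{j=1}^l\frac{p(1-p)g(x_j)}{f(\xi(x_j),x_j)|\xi''(x_j)|}.
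$$

For the triangular kernel, $C_0\approx1.10$ and $C_1=4$. For the Epanechnikov kernel, $C_0\approx0.92$ and $C_1=3$.

*Remark 2.2.* For second-order kernels, Theorem 2.1 of [17] takes $h_n=n^{-1/5}$, $a_n=o(n^{-1/5})$, and $a_nn^{2/5}/\log\log n\to\infty$. Every such choice satisfies (2.5) and (2.7). In case (b) the two expected counts then have orders $n^{2/15}$ and $n^{2/5}$. No choice of $a_n$ in this range, or of $w$ in (2.6), changes even the leading constant.

*Remark 2.3.* Here is a heuristic explanation of the exponents. Put $N=nh_n$ and measure $x$ in bandwidths. The slope of $\hat m_n$ in $x$ behaves like a random walk with about $N$ steps per unit length. A bump of width $t$ has height about $N^{-1/2}t^{3/2}$, and about $t^{-1/2}$ bumps are wider than $t$. The staircase (1.1) has steps of height about $1/N$, so it hides most bumps narrower than $N^{-1/3}$. The second smoothing removes the steps and exposes all bumps down to width $1/N$. On this picture the additional modes are very shallow, which is why they leave no trace in the limits of [17].

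*Remark 2.4.* The theorems concern expectations. We do not treat limit distributions, signed kernels, or kernels without corners.

## 3. PROOFS OF THE THEOREMS

Both proofs count modes by formulas of Kac–Rice type. They use the fact that reflecting an observation about $x$ changes the slope of $\hat m_n$ at $x$ but not its value.

Write $h=h_n$, $a=a_n$, $N=nh$, $\ell=\log n$, and $\Delta=h^2+N^{-1/2}$. The positive constants $c,C$ may change from line to line, and $\tilde O$ is $O$ up to a power of $\ell$. An event is *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$. Bounds are uniform over the $x$ and $y$ under consideration. A dot denotes $h\,\partial/\partial x$, and $K''$ is the pointwise second derivative. By (2.5),

$$
N^{1/3}\Delta+N^{1/2}h\Delta=O(n^{-c}).\tag{3.1}
$$

Put $\eta_i(y)=p-1\{Y_i\le y\}$, $\psi(y,x)=pg(x)-H(y,x)$, $\sigma=\|K'\|\nu_n(x)^{1/2}$, and

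$$
S(x)=\sum_iK\Big(\frac{x-X_i}h\Big),\qquad Z(y,x)=\sum_iK\Big(\frac{x-X_i}h\Big)\eta_i(y).
$$

Thus $\hat m_n=p-Z/S$. On the graph of $\xi$ we have $\psi=0$ and $\partial_x\psi=f\xi'$. Integration by parts and Taylor's formula give, near the graph,

$$
EZ=N\psi+O(Nh^2),\qquad E\dot Z=\sigma\theta_n+O\big(Nh(|y-\xi(x)|+h^2)\big),\qquad E\dot S=O(Nh).\tag{3.2}
$$

If $W$ is the distribution function of $w$, Fubini's theorem gives

$$
\hat\xi_n(x)=\int\Big[W\Big(\frac{p-\hat m_n(y\mid x)}a\Big)-1\{y<0\}\Big]dy.\tag{3.3}
$$

Let $L_n=\int_I\phi(\theta_n)$ and $I_n=\{x:\operatorname{dist}(x,I)\le h,\ |\theta_n(x)|\le2\ell^2\}$. The order of $L_n$ is $1$ in case (a) and $\min\{1,(nh^3)^{-1/2}\}$ in case (b). In both cases

$$
|I_n|=\tilde O(L_n),\qquad\int_I|\phi(\theta_n+o(1))-\phi(\theta_n)|=o(L_n),\qquad N^{1/6}L_n/h\to\infty.\tag{3.4}
$$

We call the points $X_i+bh$, $b=-1,0,1$, *kinks*, and the open intervals between successive kinks *gaps*. Three lemmas are needed.

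**Lemma 3.1.** *Both $M_n^0$ and $M_n$ are at most $Cn^2$. There is an overwhelming event $\Omega_n$ on which the number of observations in every rectangle $R$ differs from $nP(R)$ by at most $\ell\sqrt{nP(R)}+2\ell^2$. On $\Omega_n$, the sums $S,\dot S,Z,\dot Z$, and the corresponding sums with $K''$, differ from their expectations by $O(\ell\sqrt N)$, for all $y$ and all $x$ near $I$.*

*Proof.* On a gap, each $\hat m_n(Y_j\mid\cdot)$ is a polynomial of bounded degree divided by $S$. Cut the gap wherever a nonconstant one equals $p$ or $p-at$, with $t$ a knot of $w$. This makes $O(n)$ pieces. On each piece $\hat\xi_n^0$ is constant, and by (3.3) $\hat\xi_n$ is rational of bounded degree. The first assertion follows.

The second is the relative deviation inequality of Vapnik and Chervonenkis for rectangles [5, Theorem 5.1], with exceptional probability $O(n^4e^{-\ell^2/4})$. The third follows by integration by parts, since $K,K',K''$ have bounded variation. ∎

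Adding or deleting one observation does not affect these bounds, apart from constants.

**Lemma 3.2.** *Fix $x$, and put $r_i=|X_i-x|/h$, $\epsilon_i=\operatorname{sgn}(X_i-x)$, and $k=|K'|$. Then $\hat m_n(\cdot\mid x)$ and $Z(\cdot,x)$ are functions of the pairs $(r_i,Y_i)$, while*

$$
\dot Z(y,x)=\sum_i\epsilon_ik(r_i)\eta_i(y).
$$

*Given these pairs, the $\epsilon_i$ are independent. Their conditional means $e_i$ satisfy $E\sum_{r_i\le1}|e_i|=O(Nh)$. If $r_i\le1$ and $Y_i$ is near $\xi(x)$, then $|e_i|\le Ch$.*

*Proof.* The first assertions follow from the symmetry of $K$ and the independence of the observations. The bounds follow from (2.1), (2.2), and

$$
e_i=\frac{f(Y_i,x+hr_i)-f(Y_i,x-hr_i)}{f(Y_i,x+hr_i)+f(Y_i,x-hr_i)}.\qquad∎
$$

For a locally bounded measurable function $B$ with $B(0+)=0$, let $G_v(t)=vt+\int_0^tB$. For $u>0$ and $T\ge1$, define

$$
\begin{aligned}
v_T^+(B,u)&=\inf\{v:\text{ for some }0<t\le T,\ G_v\ge0\text{ on }[0,t]\text{ and }G_v(t)\ge u\},\\
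v_T^-(B,u)&=\sup\{v:\text{ for some }0<t\le T,\ G_v\le u\text{ on }[0,t]\text{ and }G_v(t)\le0\}.
\end{aligned}
$$

Since $G_v(t)$ increases strictly with $v$, both functionals are 1-Lipschitz in $B$ for the supremum norm on $[0,T]$, and

$$
0\le v_T^-\le v_T^+\le u+\sup_{[0,1]}|B|.\tag{3.5}
$$

**Lemma 3.3.** *If $B$ is a standard Brownian motion and $\tau>0$, then for either sign*

$$
\lim_{T\to\infty}E\,v_T^\pm(\tau B,u)^2=2A(\tau^2u)^{2/3}.
$$

*Proof.* By scaling we may take $\tau=u=1$. Almost surely, for every rational $v>0$, the path $G_v$ enters $(0,1)$ and leaves it in finite time. Hence the monotone limits of $v_T^+$ and $v_T^-$ coincide. By (3.5), the required limit is $2\int_0^\infty v\,\pi(v)\,dv$, where $\pi(v)$ is the probability that $G_v$ leaves through $0$.

The path increases until $v+B$ first vanishes. Its height at that time has density

$$
\frac{2^{1/3}}{3^{2/3}\Gamma(1/3)}\,vz^{-4/3}\exp\Big(-\frac{2v^3}{9z}\Big),\qquad z>0;
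$$

see Lefebvre [10] and Kearney and Majumdar [9]. Multiplying by $v$ and integrating over $v>0$ gives $3^{1/3}2^{-2/3}z^{-1/3}/\Gamma(1/3)$.

Now start at height $z\in(0,1)$ with velocity zero. Sampled at the inverse local time of the velocity at zero, the path is a symmetric stable process of index $1/3$, by the strong Markov property and scaling (see [2]). The path is monotone during each excursion of the velocity, so it leaves $(0,1)$ on the same side as this process.

By Blumenthal, Getoor, and Ray [4], a symmetric stable process of index $\alpha$ started at $z$ leaves $(0,1)$ downward with probability $P(\beta>z)$, where $\beta$ has the Beta$(\alpha/2,\alpha/2)$ law. For integrated Brownian motion this exit probability also appears in [3]. With $\alpha=1/3$ we obtain

$$
\int_0^\infty v\,\pi(v)\,dv=\frac{3^{1/3}}{2^{2/3}\Gamma(1/3)}\cdot\frac32E\beta^{2/3}=A,
$$

because $E\beta^{2/3}=\Gamma(5/6)\Gamma(1/3)/\Gamma(1/6)$. ∎

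**Proof of Theorem 2.1.** *Step 1: a counting formula.* The height of every mode is one of the $Y_i$. Thus $EM_n^0$ is $n$ times the expected number of modes of height $Y_n$. Condition on $(X_n,Y_n)=(s,y)$, and let $Z$ and $\Omega_n$ refer to the other $n-1$ observations. Put

$$
F_s(x)=Z(y,x)+pK((x-s)/h).
$$

Then $\hat\xi_n^0(x)\ge y$ exactly when $F_s(x)>0$, and $\hat\xi_n^0(x)>y$ exactly when $F_s(x)>K((x-s)/h)$. The modes of height $y$ are therefore the components of $\{F_s>0\}$ on which $F_s$ does not exceed the barrier $K((\cdot-s)/h)$.

By Lemma 3.1, restricting the count to $\Omega_n$ costs $o(1)$. On $\Omega_n$, a mode can begin at $x\in I$ only if $(x,y)$ belongs to

$$
\mathcal R=\{(x,y):x\in I\cap I_n,\ |EZ(y,x)|\le\ell^2\sqrt N\}.
$$

Indeed, $F_s(x)=0$ gives the condition on $EZ$. Since $EZ$ is monotone in $y$, this confines $y$ to an interval of length $\tilde O(N^{-1/2})$ within $\tilde O(\Delta)$ of $\xi(x)$. If $\theta_n(x)<-2\ell^2$, then $\dot F_s(x+)<0$ by (3.2). If $\theta_n(x)>2\ell^2$, then $\dot F_s\ge\sqrt N$ on $[x,x+2K(0)hN^{-1/2}]$, so the barrier is crossed.

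Whenever $0<-Z(y,x)/p<K(0)$, define $r\in(0,1)$ by $pK(r)=-Z(y,x)$, and set $s_\pm(x)=x\pm hr$. A left endpoint $x$ satisfies $s=s_+(x)$ or $s=s_-(x)$. We may ignore the cases $r=0$, $r=1$, and $k(r)=0$. For fixed $(s,y)$, they prescribe the value of $Z$ at one of finitely many points, which has probability zero on $\Omega_n$.

Implicit differentiation gives $|ds_\pm/dx|=|\dot F_{s_\pm}(x)|/(pk(r))$, where $\dot F_{s_\pm}(x)=\dot Z(y,x)\pm pk(r)$. Changing variables from $s$ to $x$, with multiplicity, we obtain

$$
EM_n^0=\frac Nh\iint_{\mathcal R}\sum_\pm E\Big[\frac{f(y,s_\pm)}{pk(r)}\,|\dot F_{s_\pm}(x)|\,1_{\mathcal M_\pm\cap\Omega_n}\Big]dy\,dx+o(1).\tag{3.6}
$$

Here $\mathcal M_\pm$ is the event that $r$ is defined and that, with $s=s_\pm(x)$, a mode of height $y$ begins at $x$.

*Step 2: the path after $x$.* Fix $T\ge1$, a point $(x,y)\in\mathcal R$, and $s=s_\pm(x)$. Since $h\xi'(x)=\tilde O(N^{-1/2})$ on $I_n$,

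$$
\psi(y,x+hu)=\tilde O(\Delta),\qquad|u|\le2.\tag{3.7}
$$

Put $v=N^{-1/3}\dot F_s(x)$ and

$$
B_n(t)=N^{-1/3}\sum_{i<n}\eta_i(y)\sum_b\kappa_b\,1\{x<X_i+bh\le x+hN^{-1/3}t\}.
$$

This process records the jumps of $\dot Z$. It is a local empirical process built from order $N^{2/3}$ observations. On $[0,T]$ its mean is $\tilde O(N^{1/3}\Delta)=o(1)$, and the fourth moment of its supremum is bounded. Along any sequence of points of $\mathcal R$ for which $x$ converges, Donsker's theorem gives

$$
B_n\Rightarrow\tau B,\qquad\tau^2=p(1-p)g(x)\sum_b\kappa_b^2.\tag{3.8}
$$

Between kinks, $\ddot Z=\tilde O(N\Delta)$ on $\Omega_n$, by (3.7) and Lemma 3.1. Hence (3.1) yields

$$
F_s(x+hN^{-1/3}t)=vt+\int_0^tB_n+O(n^{-c}t),\qquad0\le t\le T.
$$

The barrier at the same point is $K(r)+O(N^{-1/3}t)$. Consequently, on $\Omega_n$ and whenever $r$ is defined,

$$
\{0<v<v_T^-(B_n,K(r))-Cn^{-c}\}\subset\mathcal M_\pm\subset\{0\le v\le v_T^+(B_n,K(r))+Cn^{-c}\}.\tag{3.9}
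$$

*Step 3: the laws of $v$ and $r$.* Let $\delta=TN^{-1/3}$. Call an observation an *edge* observation if $r_i\le\delta$ or $|r_i-1|\le\delta$, and a *bulk* observation if $\delta<r_i<1-\delta$. Let $\mathcal E$ be the $\sigma$-field generated by this classification and by the values of the edge observations. Let $\mathcal G$ be generated by $\mathcal E$ and all the $(r_i,Y_i)$. Then $B_n$ on $[0,T]$ is $\mathcal E$-measurable, and $r$ is $\mathcal G$-measurable. Also $\sup_{[0,T]}|B_n|=O(\ell)$ on an overwhelming event.

Given $\mathcal G$, the bulk signs are independent. By Lemma 3.2, $E(\dot Z\mid\mathcal G)$ is a sum of independent bounded variables with expectation $E\dot Z$ and variance $O(N(\delta+h))$. Bernstein's inequality, (3.1), and (3.2) show that on an overwhelming event in $\mathcal G$,

$$
E(\dot Z\mid\mathcal G)=\sigma(\theta_n+O(n^{-c})),\qquad\operatorname{Var}(\dot Z\mid\mathcal G)=\sigma^2(1+O(n^{-c})).
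$$

By the Berry–Esseen theorem, the conditional distribution function of $\dot Z$ is then within $O(N^{-1/2})$ of the normal one with these moments. Thus, for every $\mathcal G$-measurable $u\ge0$ with $u=\tilde O(1)$,

$$
E\big[\dot F_s(x)1\{0<v\le u\}\mid\mathcal G\big]=\frac{N^{2/3}}\sigma\Big(\frac{u^2}2\phi(\theta_n)+O(n^{-c})\Big).\tag{3.10}
$$

Given $\mathcal E$, the bulk terms $K(r_i)\eta_i(y)$ of $Z$ are independent, identically distributed, and bounded. Choose $\lambda\in(0,1)$ with $\int_0^1k^{-\lambda}<\infty$. Since a bulk $r_i$ has a bounded density, the density of a bulk term is bounded in $L^{1+\lambda}$.

By the Hausdorff–Young inequality, the characteristic function of a bulk term is therefore bounded in $L^{1+1/\lambda}$. By Hölder's inequality, its modulus is uniformly less than one outside any neighborhood of zero. So Fourier inversion, as in [6, Section XVI.2], applies uniformly. A sum of $j$ bulk terms has, for large $j$, a density within $O(1/j)$ of the normal density with the same mean and variance.

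On an overwhelming event in $\mathcal E$ containing $\Omega_n$, the bulk count is within $\tilde O(\sqrt N)$ of its mean, and the edge part of $Z$ is within $\tilde O(\sqrt{N\delta})$ of its mean. A bulk term has mean $\tilde O(\Delta)$ by (3.7). On this event, the conditional density of $Z$ on $[-K(0),0]$ is therefore

$$
\gamma(y)+O(n^{-c}N^{-1/2}),\qquad\gamma(y)=\frac1{\sigma_0}\phi\Big(\frac{EZ(y,x)}{\sigma_0}\Big),\quad\sigma_0^2=\nu_n(x)\int K^2.\tag{3.11}
$$

The conditional density of $r$ on $(0,1)$ is $pk(r)$ times (3.11), which cancels the denominator in (3.6). It also shows that $1/k(r)$ has a bounded moment of order $1+\lambda$ on this event. Since $|\dot F_s|\le Cn$, Hölder's inequality allows us to insert or remove the other overwhelming events in (3.6) at negligible cost.

*Step 4: conclusion.* Insert (3.9) in (3.6), then apply (3.10) and (3.11) in turn. The integrand in (3.6) lies between the two quantities

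$$
f(\xi(x),x)\frac{N^{2/3}}\sigma\Big\{\gamma(y)\phi(\theta_n)\int_0^1E\,v_T^\pm(B_n,K(r))^2dr+O(n^{-c}N^{-1/2})\Big\}.
$$

By (3.5), (3.8), and the fourth moment bound, replacing $B_n$ by $\tau B$ changes the inner integral by $o(1)$, uniformly on $\mathcal R$.

On $\mathcal R$ we have $\partial_yEZ=-N\{f(\xi(x),x)+O(n^{-c})\}$. Hence $Nf(\xi(x),x)\int\gamma(y)\,dy\to1$, the integral being over the section of $\mathcal R$ at $x$. That section has length $\tilde O(N^{-1/2})$. By (3.4), up to an error $o(N^{1/6}L_n/h)$, the expectation $EM_n^0$ lies between

$$
\frac1h\int_I\frac{N^{2/3}}\sigma\,\phi(\theta_n)\int_0^1E\,v_T^\pm(\tau B,K(r))^2\,dr\,dx.
$$

As $T\to\infty$, both inner integrals tend to $A\tau^{4/3}\int_{-1}^1K^{2/3}$ by Lemma 3.3. The convergence is uniform in $x$ by Dini's theorem. Finally,

$$
N^{2/3}\tau^{4/3}/\sigma=\nu_n^{1/6}\Big(\sum_b\kappa_b^2\Big)^{2/3}\Big/\|K'\|,
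$$

and the theorem follows. ∎

**Proof of Theorem 2.2.** *Step 1: the slope.* Put

$$
\omega(y,x)=\frac1aw\Big(\frac{p-\hat m_n(y\mid x)}a\Big),\qquad Q(x)=\int\omega\,dy,\qquad d(y,x)=\dot Z+(\hat m_n-p)\dot S.
$$

Then $\dot{\hat m}_n=-d/S$. By (3.3), away from the kinks,

$$
D(x):=S\,\dot{\hat\xi}_n(x)=\int\omega\,d\;dy=Q\sum_iK'\Big(\frac{x-X_i}h\Big)\tilde\eta(Y_i),\tag{3.12}
$$

where

$$
\tilde\eta(z)=\frac1Q\int\omega(y,x)\big(\hat m_n(y\mid x)-1\{z\le y\}\big)dy.
$$

On $\Omega_n$, near the graph, $\hat m_n=H/g+O(\ell\Delta)$. Moreover, the increment of $\hat m_n$ over a $y$-interval of length at least $\ell^3/N$ is comparable to that length. Since $Na\ge n^\varepsilon$, it follows that $c\le Q\le C$, and that $\omega$ is supported in an interval of length $O(a)$ inside

$$
J_x=\{y:|y-\xi(x)|\le Ca+\ell^2\Delta\}.
$$

Consequently $\tilde\eta$ is nondecreasing, has Lipschitz constant $O(1/a)$, and rises by exactly one across $J_x$. Also

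$$
\tilde\eta(z)=p-1\{z\le\xi(x)\}+O(a),\qquad z\notin J_x.\tag{3.13}
$$

Condition (2.7) gives $Nha=o(\sqrt N)$. Hence, by (3.2) and Lemma 3.1,

$$
d(y,x)=\sigma\theta_n(x)+O(\ell\sqrt N),\qquad y\in J_x.\tag{3.14}
$$

A mode begins at $x$ if $D(x-)>0>D(x+)$, and only if $D(x-)\ge0\ge D(x+)$. On $\Omega_n$ this requires $|\theta_n(x)|\le\ell^2$.

*Step 2: a local limit theorem.* Fix $x\in I_n$ and condition on $(X_n,Y_n)=(x-bh,z)$, so that $x$ is a kink. Now let $\mathcal G$ be generated by the pairs $(r_i,Y_i)$. Both $Q$ and $\tilde\eta$ are $\mathcal G$-measurable, and

$$
D(x\pm)/Q=U+K'(b\pm)\tilde\eta(z),\qquad U=\sum_{i<n}\epsilon_i\,k(r_i)\tilde\eta(Y_i).\tag{3.15}
$$

Thus, although the estimator is nonlinear, $U$ is conditionally a sum of independent variables. Denote its conditional mean, variance, and characteristic function by $\mu$, $\tilde\sigma^2$, and $\chi$. The following estimates hold on an overwhelming event in $\mathcal G$, uniformly in $z$.

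By Lemma 3.2 and Bernstein's inequality, $\sum_{r_i\le1}|e_i|=O(Nh+\ell^2)$. There are $O(N(a+\ell^2\Delta))$ observations with $r_i\le1$ and $Y_i\in J_x$, and each has $|e_i|\le Ch$. By (3.13),

$$
\mu=\sum_{i<n}e_ik(r_i)\eta_i(\xi(x))+o(\sqrt N).
$$

The last sum has variance $O(Nh)$, and its expectation is given by (3.2). Bernstein's inequality then yields

$$
\mu=\sigma(\theta_n+o(1)),\qquad\tilde\sigma^2=\sigma^2(1+O(n^{-c})).
$$

The third conditional cumulant of $\epsilon_i$ is $O(|e_i|)$. So, for a small fixed $t_0>0$,

$$
\log\chi(t)=it\mu-\tfrac12t^2\tilde\sigma^2+O(Nn^{-c}|t|^3+Nt^4),\qquad|t|\le t_0.\tag{3.16}
$$

For $t_0\le|t|\le\Theta:=(Na)^{1/4}$ we use the identity

$$
|\chi(t)|^2=\prod_{i<n}\big\{1-(1-e_i^2)\sin^2\big(tk(r_i)\tilde\eta(Y_i)\big)\big\}.
$$

Fix $r_*\in(0,1)$ with $k(r_*)>0$. The range of $\tilde\eta$ contains an interval of length $c/\Theta$ on which $|\sin(tk(r_*)\,\cdot)|\ge c$. Its preimage contains a subinterval of $J_x$ of length $ca/\Theta$. By Lemma 3.1, at least $cNa/\Theta^2$ observations have $Y_i$ in this subinterval and $|r_i-r_*|\le c/\Theta$. Each contributes a factor at most $1-c$. Hence

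$$
|\chi(t)|\le\exp(-c\sqrt{Na}),\qquad t_0\le|t|\le\Theta.\tag{3.17}
$$

Apply Esseen's smoothing inequality [6, Section XVI.3] with cutoff $\Theta$. By (3.16) and (3.17), the conditional distribution function of $U$ is within $O(n^{-c}N^{-1/2})$ of the normal one with mean $\mu$ and variance $\tilde\sigma^2$. Therefore, for every $\mathcal G$-measurable interval $V\subset[-C,C]$, open or closed,

$$
P(U\in V\mid\mathcal G)=\sigma^{-1}\big\{|V|\,\phi(\theta_n+o(1))+O(n^{-c})\big\}.\tag{3.18}
$$

*Step 3: modes that begin at kinks.* By (3.15), the condition $D(x-)>0>D(x+)$ places $U$ in an interval of length $\max\{0,-\kappa_b\tilde\eta(z)\}$. The weak inequalities give its closure when it is nonempty, and at most one point otherwise. For either sign of $\kappa_b$,

$$
\int\max\big\{0,-\kappa_b(p-1\{z\le\xi(x)\})\big\}f(z,x-bh)\,dz=|\kappa_b|\,p(1-p)g(x)+O(h).
$$

Use (3.13) and (3.18), integrate over $z$ and $x$, and sum over $b$ and the $n$ observations. By (3.4), the expected number of modes beginning at kinks in $I$ is

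$$
(1+o(1))\,nC_1\int_I\frac{p(1-p)g(x)}\sigma\phi(\theta_n)\,dx.\tag{3.19}
$$

This is the expression in the theorem. It remains to show that the other modes contribute $o(\sqrt NL_n/h)$.

*Step 4: few gaps contain the beginning of a mode.* Work on $\Omega_n$, where gaps meeting $I$ have length $\tilde O(h/N)$. If a counted mode begins inside a gap, then $D$ vanishes there and the gap lies in $I_n$. Within that gap, for $y\in J_x$, we have $d=\tilde O(\sqrt N)$ by (3.14), and

$$
\dot d=\sum_iK''\Big(\frac{x-X_i}h\Big)\big(\hat m_n-1\{Y_i\le y\}\big)-\frac{\dot S\,d}S=\tilde O\big(N(a+h+N^{-1/2})\big).
$$

Also $|\dot\omega|\le C|d|/(a^2S)$ on a $y$-interval of length $O(a)$, and $\dot\omega=0$ elsewhere. Hence, almost everywhere in the gap,

$$
\dot D=\tilde O\big(N(a+h+N^{-1/2})+a^{-1}\big)=O(Nn^{-c}).
$$

It follows that $|D(x+)|=O(n^{-c})$ at the kink $x$ that opens the gap. By (3.15), this places $U$ in an interval of length $O(n^{-c})$. By (3.18) and (3.4), the expected number of such gaps is

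$$
O(n\,|I_n|\,n^{-c}N^{-1/2})=o(\sqrt NL_n/h).\tag{3.20}
$$

*Step 5: each such gap contributes boundedly many modes.* By the proof of Lemma 3.1, it suffices to bound the number of functions $\hat m_n(Y_j\mid\cdot)$ that reach a given level $p-at$ in the gap, where $t$ is a knot of $w$. Only observations with positive weight on the gap need be counted. By (3.14), each such function stays within $\tilde O(N^{-3/2})$ of that level throughout the gap.

Suppose that $2q+1$ of them reach the level, and fix a point of the gap. Then $2q$ observations of positive weight, consecutive in the order of their responses, have $K(r_i)=\tilde O(N^{-1/2})$. Since $K$ has a zero of finite order at $1$, they satisfy $1-N^{-c}\le r_i\le1$. Their responses span an interval near $\xi(x)$ that contains no observation with $r_i\le1/2$. By Lemma 3.1, this interval has length $\tilde O(1/N)$.

Thus some $q$ observations lie in a rectangle near the graph with sides $hN^{-c}$ and $\tilde O(1/N)$. A union bound shows that the probability of this happening anywhere is $\tilde O(nN^{-c(q-1)})$, which is $O(n^{-3})$ for a large fixed $q$. Since $M_n\le Cn^2$, this event and the complement of $\Omega_n$ contribute $o(1)$ to $EM_n$. Outside them, each gap counted in (3.20) contributes a bounded number of modes. Together with (3.19), this proves the theorem. ∎
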